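# Compression Can Make Survival Kernets More Accurate: Exact Best-Embedding Rates in Affine Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival kernet (Chen, 2024) embeds the training data, compresses them with an $\varepsilon$-net, and predicts with a kernel-weighted Kaplan-Meier curve. Its error bound worsens as the net gets coarser. We determine how small the error can be made by choosing the embedding, and find that compression then has the opposite effect.

Our setting has censoring independent of the features, an embedding independent of the training data, and no summary fine-tuning. The survival curve is affine in a $k$-dimensional score that has a continuous positive density on a cube. For a fixed truncated Gaussian kernel and no compression, the smallest mean squared error over all embeddings, in all dimensions, has exact order $n^{-4/5}$ if $k=1$ and $n^{-(k+2)/(2k+2)}$ if $k\ge2$. With a suitably chosen net of any fixed positive radius below the truncation distance, the exact order is $(\log n)^k/n$. A higher-dimensional embedding comes within a factor $(\log n)^2$ of this for every net of that radius. The obstacle without compression is the symmetry of the kernel, which compression breaks. For the untruncated Gaussian kernel without compression, embedding dimension of order $\log n$ is necessary and sufficient for error $n^{-1+o(1)}$.

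## 1. Introduction

In survival analysis, we predict the time until an event from training data in which some event times are censored. Kernel methods do so by forming a Kaplan-Meier curve in which each training point is weighted by its similarity to the test point (Beran, 1981). Deep kernel survival analysis (Chen, 2020) computes the similarity from distances in a learned embedding. A survival kernet (Chen, 2024) adds the compression scheme of Kpotufe and Verma (2017), which replaces each training embedding by a nearby exemplar from an $\varepsilon$-net.

Treating the embedding as a black box, Chen (2024) bounds the mean squared error of a kernet by $\widetilde{\mathcal O}(n^{-2\alpha/(2\alpha+d')})$. Here $\alpha$ is a Hölder exponent and $d'$ is the intrinsic dimension of the embedded data. Up to logarithms, this matches a worst-case lower bound of Chagny and Roche (2014). Compression enters the bound only as a cost.

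The reason to learn an embedding, however, is to escape the worst case. We therefore ask how far the guarantee could be improved by unlimited pre-training, which may supply any embedding at all. We answer this when censoring is independent of the features and the survival curve is affine in a $k$-dimensional score with a continuous positive density on a cube. Define

$$
\gamma_1=\frac45,\qquad \gamma_k=\frac{k+2}{2k+2}\quad(k\ge2).
$$

For a fixed truncated Gaussian kernel, we show the following.

- Without compression, no embedding has error of smaller order than $n^{-\gamma_k}$, and this order is attained. The lower bound does not need the affine model.
- With compression and a suitable net, the best order is $(\log n)^k/n$. It is attained with $\mathcal O((\log n)^k)$ clusters, of which at most $2k+1$ enter each prediction.

Since $\gamma_k\to1/2$, the best uncompressed model needs nearly the square of the sample size of the best compressed one when $k$ is large. Table 1 summarizes the results.

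**Table 1.** Smallest error over embeddings into $\mathbb R^d$, for the Gaussian kernel truncated at a fixed distance $\tau$, under Assumptions $\mathbf A^{\text{censor}}$ and $\mathbf A^{\text{affine}}$ of Section 3.1.

| Compression | Truncation | Dimension | Smallest error |
|---|---|---|---|
| none | $\tau<\infty$ | unrestricted | $\Theta(n^{-\gamma_k})$ |
| fixed $\varepsilon\in(0,\tau)$, chosen net | $\tau<\infty$ | any $d\ge k$ | $\Theta((\log n)^k/n)$ |
| fixed $\varepsilon\in(0,\tau)$, worst net | $\tau<\infty$ | unrestricted | $\mathcal O((\log n)^{k+2}/n)$ |
| none | $\tau=\infty$ | $o(\log n)$ | at least $n^{-\gamma_k-o(1)}$ |
| none | $\tau=\infty$ | $C\log n$, $C$ large | $\mathcal O((\log n)^{k+1}/n)$ |

The closest earlier results are the guarantees of Chen (2019, 2024) and Kpotufe and Verma (2017), which take the metric as given. A separate literature reduces the bias of kernel regression by changing the geometry. Müller and Song (1993) and Mammen and Marron (1997) shift the kernel weights to align their center of mass with the test point. Choi et al. (2000) move the data, and Noh et al. (2017) learn a local metric. One of our constructions implements the center-of-mass shift inside the cells of a net. We know of no earlier sharp lower bound over all embeddings, and of no earlier separation in favor of netting.

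## 2. Background

**Model.** The training points $(X_i,Y_i,D_i)$, $i=1,\dots,n$, are i.i.d. Point $i$ has features $X_i\in\mathcal X$, survival time $T_i$, and censoring time $C_i$. We observe $Y_i=\min(T_i,C_i)$ and $D_i=\mathbb 1\{T_i\le C_i\}$. The test features $X_0$ are an independent copy of $X_1$. We rescale time so that the prediction horizon is $1$.

**Survival kernets.** An *embedding* is a measurable map $\phi:\mathcal X\to\mathbb R^d$. It may depend on $n$ and on the data distribution, but not on the training sample. Embeddings learned from independent pre-training data are covered by conditioning. Write $Z_i=\phi(X_i)$.

An *$\varepsilon$-net* is a subset of $\{Z_1,\dots,Z_n\}$ whose elements, called exemplars, are more than $\varepsilon$ apart, and which has an element within distance $\varepsilon$ of each of $Z_1,\dots,Z_n$. The *greedy net* scans the training vectors and accepts each one that is more than $\varepsilon$ from all those already accepted. Let $q_i$ be an exemplar nearest to $Z_i$. The net and any tie-breaking may depend on the features but not on the outcomes. The choice $\varepsilon=0$ gives $q_i=Z_i$, which means no compression.

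Let $K:[0,\infty)\to[0,1]$ be nonincreasing with $K(0)=1$, and put $K_\tau(r)=K(r)\mathbb 1\{r\le\tau\}$. The Gaussian kernel is $K(r)=e^{-r^2}$. The kernet uses the weights

$$
w_i=\frac{K_\tau(\|Z_0-q_i\|)}{\sum_{j=1}^nK_\tau(\|Z_0-q_j\|)},
$$

with $w_i=1/n$ if the denominator vanishes. When there are no tied times, its prediction is

$$
\widehat S(t)=\prod_{i:\,w_i>0,\ D_i=1,\ Y_i\le t}\Big(1-\frac{w_i}{\sum_jw_j\mathbb 1\{Y_j\ge Y_i\}}\Big).
$$

This is the estimator covered by Chen's theorem, without his optional summary fine-tuning.

**Prediction task.** With $S(t|x)=\mathbb P(T>t\mid X=x)$, the error is

$$
\mathcal R_n(\phi)=\mathbb E\int_0^1\big(\widehat S(t)-S(t|X_0)\big)^2dt .
$$

Chen (2024) measures error against $\mathbb E[S(t|X_0)\mid Z_0]$. A constant embedding makes that target trivial, so comparing embeddings requires the fixed target above. Our error is at least as large as his, so our upper bounds hold for both.

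## 3. Prediction Accuracy with the Best Embedding

All proofs are in Appendix A.

### 3.1 Assumptions

**Assumption $\mathbf A^{\text{censor}}$.** *The censoring time is independent of $(X,T)$ and has a continuous distribution. For every $x$, the distribution of $T$ given $X=x$ is continuous. For some $\theta>0$ and every $x$, both $\mathbb P(Y>1\mid X=x)$ and $\mathbb P(T\le1/2\mid X=x)$ are at least $\theta$.*

Our main lower bound only needs the survival curves to vary in $k$ directions.

**Assumption $\mathbf A^{\text{spread}}$.** *There is a continuous affine map from $L^2[0,1]$ to $\mathbb R^k$ that sends $S(\cdot|X)$ to a random vector $U\in[0,1]^k$ with a bounded density.*

We call $U$ the *score*. For example, this assumption holds with $k=1$ whenever the restricted mean survival time $\int_0^1S(t|X)dt$ has a bounded density. The matching results use the following special case.

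**Assumption $\mathbf A^{\text{affine}}$.** *For $t\in[0,1]$, we have $S(t|x)=g_0(t)+\sum_{a=1}^ku_a(x)g_a(t)$, where $g_1,\dots,g_k$ are linearly independent in $L^2[0,1]$. The score $U=u(X)$ lies in $[0,1]^k$ and has a continuous, strictly positive density $p$ there.*

For $k=1$, this is a mixture of two survival distributions whose mixing probability depends on the features. The feature space and the map $u$ are otherwise arbitrary. The embeddings we construct use $u$ and $p$. They do not use the curves $g_a$ or the censoring distribution.

Throughout, $k$ is fixed and $n$ is sufficiently large. The constants $c,C>0$ and the threshold on $n$ may depend on $k$ and the data distribution. In upper bounds they may also depend on $K,\tau,\varepsilon$. They never depend on the embedding.

### 3.2 Without Compression

**Theorem 1.** *Suppose that $\mathbf A^{\text{censor}}$ and $\mathbf A^{\text{spread}}$ hold and $\varepsilon=0$. Let $\phi$ be any embedding into any $\mathbb R^d$.*

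*(a) If $\tau<\infty$, then $\mathcal R_n(\phi)\ge c\,K(\tau)\,n^{-\gamma_k}$.*

*(b) If $K$ is Gaussian and $\tau\in(0,\infty]$, then $\mathcal R_n(\phi)\ge c\,L_*^{-d}\,n^{-\gamma_k}$, where $L_*$ is an absolute constant.*

The exponent is sharp, and the dependence on dimension in (b) cannot be removed.

**Theorem 2.** *Suppose that $\mathbf A^{\text{censor}}$ and $\mathbf A^{\text{affine}}$ hold and $\varepsilon=0$.*

*(a) If $\tau<\infty$ and $K(\tau)>0$, then some embedding, of dimension depending on $n$, has $\mathcal R_n(\phi)\le Cn^{-\gamma_k}$.*

*(b) If $K$ is Gaussian and $\tau=\infty$, then some embedding of dimension at most $C\log n$ has $\mathcal R_n(\phi)\le C(\log n)^{k+1}/n$.*

### 3.3 With Compression

**Theorem 3.** *Suppose that $\mathbf A^{\text{censor}}$ and $\mathbf A^{\text{affine}}$ hold.*

*(a) For every $K,\tau,\varepsilon$, every embedding, and every rule for choosing the net, $\mathcal R_n(\phi)\ge c(\log n)^k/n$.*

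*(b) Fix $0<\varepsilon<\tau<\infty$, and let $K$ be continuous and strictly decreasing on $[0,\tau]$. Use the greedy net, scanning first the vectors that occur more than once. Then some embedding into $\mathbb R^k$ has $\mathcal R_n(\phi)\le C(\log n)^k/n$. With probability at least $1-C/n$, there are at most $C(\log n)^k$ exemplars, and at most $2k+1$ of them lie within distance $\tau$ of any embedded test point.*

*(c) Fix $0<\varepsilon<\tau<\infty$, and let $K$ be continuous and positive on $[0,\tau]$. Then some embedding, of dimension depending on $n$, has $\mathcal R_n(\phi)\le C(\log n)^{k+2}/n$ for every rule for choosing the net.*

Part (c) covers the greedy net in the original data order, so the polynomial gain requires no change to Chen's netting or prediction steps. It also covers the box kernel.

**High-level proof overview.** We first show that the error has the same order as the expectation of

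$$
\ell(w)=\Big\|\sum_{i=1}^nw_i(U_i-U_0)\Big\|^2+\sum_{i=1}^nw_i^2 .
$$

A good embedding must therefore give each point many neighbors whose scores average to its own.

Without compression, the unnormalized weights are symmetric. Summing over pairs then shows that large neighborhoods force a large total bias. For $k\ge2$, the optimal arrangement puts all of this bias on a small set of points near the boundary of the cube. These points serve as counterweights that make every other neighborhood exactly centered.

With compression, a training point contributes through its exemplar, while a test point uses its own position. Moving a point within its cluster therefore changes its prediction without changing its contribution to other predictions. We use this freedom to center the neighborhoods.

## 4. Discussion

**What the lower bounds limit.** They concern the kernet architecture. Without censoring, least squares on the score has error $\mathcal O(1/n)$ in the affine model. Signed weights, summary fine-tuning, and embeddings fitted to the training outcomes are outside our setting.

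**Learning the embedding.** The upper bounds are existence results. The embeddings are discontinuous, and we do not show that neural net training finds them. The constants also deteriorate with $k$, so the results do not predict a gain at any particular sample size.

**Beyond the affine model.** Our upper bounds use the fact that centering the scores also centers the survival curves. We make no such claim for curved families or for censoring that depends on the features.

**Remaining gaps.** We do not know whether $n^{-\gamma_k}$ is attainable without compression in bounded dimension for every $k$. We also do not know whether the extra logarithms in Theorems 2(b) and 3(c) are needed.

## Appendix A. Proofs

We write $U_i$ for the score of $X_i$. Note that $0\le\ell(w)\le k+1$ for every probability vector $w$.

### A.1 Preliminary Lemmas

**Lemma 4** *(Reduction to scores).* *Let $w$ be a probability vector determined by $X_0,\dots,X_n$, and let $\mathcal R_n$ be the error of the resulting $\widehat S$. Under $\mathbf A^{\text{censor}}$ and $\mathbf A^{\text{spread}}$, we have $\mathcal R_n\ge c\,\mathbb E\ell(w)$. If $\mathbf A^{\text{affine}}$ also holds, then $\mathcal R_n\le C\,\mathbb E\ell(w)$.*

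**Proof.** Condition on the features and drop the points of zero weight. Almost surely there are no tied times. Put $\bar S=\sum_iw_iS(\cdot|X_i)$ and $\Lambda=-\log\bar S$, and define

$$
\widehat R(t)=\sum_iw_i\mathbb 1\{Y_i>t\},\qquad \widehat H(t)=\sum_iw_iD_i\mathbb 1\{Y_i\le t\}.
$$

Let $G$ be the survival function of the censoring time. The means of these processes are $R=\bar SG$ and $H(t)=\int_0^tR\,d\Lambda$, and $\bar S\ge R\ge\theta$ on $[0,1]$. Let

$$
\xi=\sup_{[0,1]}|\widehat R-R|+\sup_{[0,1]}|\widehat H-H|.
$$

Symmetrizing, sorting the $Y_i$, and applying Doob's $L^2$ inequality gives $\mathbb E\xi^2\le C\sum_iw_i^2$.

Suppose that $\xi\le\theta/2$. The product rule gives Duhamel's identity (Gill and Johansen, 1990),

$$
\frac{\widehat S(t)}{\bar S(t)}-1=-\int_{(0,t]}\frac{\widehat S(s-)}{\widehat R(s-)\bar S(s)}\,dM(s),\qquad M(t)=\widehat H(t)-\int_0^t\widehat R\,d\Lambda .
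$$

The ratio $\widehat S/\widehat R$ is unchanged at deaths and increases at censorings. The integrand is therefore nondecreasing, and it is at most $2/\theta^2$. Also, $\sup_{[0,1]}|M|\le(1+\log(1/\theta))\xi$. Integration by parts gives $\sup_{[0,1]}|\widehat S-\bar S|\le C\xi$. This bound is trivial when $\xi>\theta/2$, so

$$
\mathbb E\|\widehat S-\bar S\|_{L^2}^2\le C\sum_iw_i^2. \tag{A.1}
$$

Under $\mathbf A^{\text{affine}}$, we have $\|\bar S-S(\cdot|X_0)\|_{L^2}\le C\|\sum_iw_i(U_i-U_0)\|$. The upper bound follows.

For the lower bound, let $\widehat G(s)=\prod_{j:D_j=0,\,Y_j\le s}(1-w_j/\widehat R(Y_j-))$. Since $\widehat R=\widehat S\widehat G$, summing the jumps of $\widehat S$ gives the inverse-weighting form (cf. Satten and Datta, 2001)

$$
1-\widehat S(t)=\sum_j\frac{w_jD_j\mathbb 1\{Y_j\le t\}}{\widehat G(Y_j-)} .
$$

Fix $t\in[1/2,1]$. Change observation $i$ from a death by time $t$ to any outcome with $Y_i>t$. This removes a term of size at least $w_i$, and it does not decrease $\widehat G$ on $[0,t]$. Hence $\widehat S(t)$ increases by at least $w_i$.

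The two kinds of outcome have probabilities at least $\theta^2$ and $\theta$. Thus $\operatorname{Var}\mathbb E[\widehat S(t)\mid Y_i,D_i]\ge\theta^3w_i^2$. The centered conditional expectations are orthogonal projections onto mutually orthogonal subspaces, so $\operatorname{Var}\widehat S(t)\ge\theta^3\sum_iw_i^2$.

The conditional error is therefore at least $\frac12\theta^3\sum_iw_i^2$. By (A.1) and the triangle inequality, it is then also at least $c\|\bar S-S(\cdot|X_0)\|_{L^2}^2$. By $\mathbf A^{\text{spread}}$, this is at least a constant times $\|\sum_iw_i(U_i-U_0)\|^2$. ∎

**Lemma 5** *(Normalizing independent weights).* *Condition on the test point. Suppose that $(W_i,U_i)$, $i=1,\dots,n$, are i.i.d., with $W_i\ge0$ and $0<\mathbb EW_1<\infty$. Put*

$$
b=\frac{\mathbb E[W_1(U_1-U_0)]}{\mathbb EW_1},\qquad v=\frac{\mathbb EW_1^2}{(\mathbb EW_1)^2}.
$$

*Let $W_i'\ge0$ be any random variables, and let $w'$ be a probability vector that is proportional to $W'$ whenever $W'\ne0$. Then*

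$$
\mathbb E\ell(w')\le C\Big(\|b\|^2+\frac vn+\frac{\mathbb E\sum_i|W_i'-W_i|}{n\,\mathbb EW_1}\Big).
$$

**Proof.** By Chebyshev's inequality, $\sum_iW_i\ge n\mathbb EW_1/2$ except with probability at most $4v/n$. On this event, $w=W/\sum_iW_i$ satisfies

$$
\ell(w)\le\frac{4}{(n\mathbb EW_1)^2}\Big(\Big\|\sum_iW_i(U_i-U_0)\Big\|^2+\sum_iW_i^2\Big).
$$

The right side has mean at most $4\|b\|^2+4(k+1)v/n$. Finally, $|\ell(w')-\ell(w)|\le(2k+2)\|w'-w\|_1$, and $\|w'-w\|_1\le2\sum_i|W_i'-W_i|/\sum_iW_i$. ∎

**Using random labels.** Three of our constructions attach independent random labels to points and to pairs of points. The following argument turns them into deterministic embeddings.

Divide $[0,1]^k$ into $m^k$ equal cubes. In each cube, independently draw one representative score from $p$ conditioned on that cube. Draw the labels for this finite set of representatives and embed the set. Then map each $x$ to the vector of the representative of the cube containing $u(x)$.

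For fixed $n$, the scores $U_0,\dots,U_n$ occupy distinct cubes with probability tending to one as $m\to\infty$. Given distinct cubes, their representatives have the same joint law as the scores, and their labels are drawn independently. Replacing scores by representatives changes $\ell$ by $\mathcal O(1/m)$, uniformly in $w$.

We may therefore bound $\mathbb E\ell$ as though the sampled points carried fresh labels. For large $m$, some realization satisfies the same bound up to an additive $1/n$. Auxiliary parameters of the embedding may be chosen after the finite set is drawn.

The next lemma is a version of the familiar representation of graphs by Euclidean distances (cf. Maehara, 1984).

**Lemma 6** *(Prescribing distances).* *Partition a finite set into groups, and let $0<\rho\le\tau$. Assign distance $\rho$ within groups and $\tau$ between groups. Every sufficiently small symmetric perturbation of these distances is realized by points in a Euclidean space.*

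**Proof.** Consider the matrix with entries $(\tau^2-\mathrm{dist}(i,j)^2)/2$. Before perturbation, it is $\rho^2I/2$ plus a nonnegative multiple of a block diagonal matrix of all-ones blocks. It is positive definite and stays so under small perturbations. Vectors with this Gram matrix have the required distances. ∎

### A.2 Proof of Theorem 1

We treat each of the $N=n+1$ points in turn as the test point. Put $A_{ij}=K_\tau(\|Z_i-Z_j\|)$ for $i\ne j$, $A_{ii}=0$, and $\Delta_i=\sum_jA_{ij}$. Call $i$ *isolated* if $\Delta_i=0$. For $j\ne i$, let $w_{ij}=A_{ij}/\Delta_i$, or $1/n$ if $i$ is isolated. Define

$$
b_i=\sum_{j\ne i}w_{ij}(U_j-U_i),\quad v_i=\sum_{j\ne i}w_{ij}^2,\quad B=\frac1N\sum_i\|b_i\|^2,\quad V=\frac1N\sum_iv_i .
$$

By exchangeability, $\mathbb E\ell(w)=\mathbb E(B+V)$.

Let $r_0=n^{-1/(2k)}$. Apply a Chernoff bound to the cubes of a grid of side $r_0$, and cover balls by these cubes. This shows that, for a constant $L_0$, the following event $\mathcal E$ has probability at least $1/2$: every ball of radius $r\ge r_0$ contains at most $L_0nr^k$ of the $N$ scores.

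**Lemma 7** *(Small bias forces small degrees).* *On $\mathcal E$,*

$$
\frac1N\sum_i\Delta_i\le C\big(nB^{1/\gamma_k-1}+\sqrt n\big).
$$

**Proof.** The symmetry of $A$ gives

$$
\sum_{i,j}A_{ij}\|U_j-U_i\|^2=-2\sum_i\Delta_i\langle b_i,U_i\rangle\le2\sqrt k\sum_i\Delta_i\|b_i\|. \tag{A.2}
$$

Let $\delta_i=\Delta_i/n$ and $s=1+2/k$. If $\delta_i\ge2L_0n^{-1/2}$, choose $r\ge r_0$ with $L_0r^k=\delta_i/2$. Since $A_{ij}\le1$, at least half of $\Delta_i$ comes from scores farther than $r$ from $U_i$. Hence $\sum_jA_{ij}\|U_j-U_i\|^2\ge cn\delta_i^s$. Together with (A.2), this gives

$$
\frac1N\sum_i\delta_i^s\le\frac CN\sum_i\delta_i\|b_i\|+Cn^{-s/2}.
$$

The exponent conjugate to $s$ is $1+k/2$, so Young's inequality yields

$$
\frac1N\sum_i\delta_i^s\le\frac CN\sum_i\|b_i\|^{1+k/2}+Cn^{-s/2}.
$$

For $k=1$, the average on the right is at most $B^{3/4}$ by Jensen's inequality. For $k\ge2$, it is at most $CB$ because $\|b_i\|\le\sqrt k$. Taking $s$-th roots produces the exponents $1/4$ and $k/(k+2)$, respectively. Each equals $1/\gamma_k-1$. ∎

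**Lemma 8** *(Small degrees force large variance).* *At least $3N/4$ indices $i$ are isolated or satisfy $1/v_i\le\Gamma(1+\Delta_i)$. We may take $\Gamma=1/K(\tau)$ if $K(\tau)>0$. For the Gaussian kernel and any $\tau$, we may take $\Gamma=L_*^d$.*

**Proof.** Every nonzero $A_{ij}$ is at least $K(\tau)$, so $v_i\ge K(\tau)/\Delta_i$ for every non-isolated $i$. This proves the first case, and also the Gaussian case when $\tau\le\sqrt d$.

Now let $K$ be Gaussian and $\tau>\sqrt d$. Let $n_i$ be the number of $j\ne i$ with $\|Z_j-Z_i\|\le\sqrt d$. A ball of radius $R\sqrt d$ is covered by $(4R+1)^d$ balls of radius $\sqrt d/2$, by the usual volume bound. In each small ball, the numbers $1/(n_i+1)$ sum to at most one. So for every $z\in\mathbb R^d$,

$$
\sum_i\frac{e^{-\|Z_i-z\|^2/2}}{n_i+1}\le\sum_{R=1}^\infty\big[(4R+1)e^{-(R-1)^2/2}\big]^d\le L_1^d, \tag{A.3}
$$

where $L_1$ is absolute. Summing over $z=Z_j$ gives $\sum_i\Delta_i/(n_i+1)\le L_1^dN$. Thus all but $N/8$ indices have $\Delta_i\le8L_1^d(n_i+1)$. Those among them with $n_i\ge1$ satisfy

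$$
v_i\ge\frac{e^{-2d}n_i}{\Delta_i^2}\ge\frac{e^{-2d}}{16L_1^d\Delta_i}.
$$

It remains to treat $\mathcal I=\{i:n_i=0\}$, for which we adapt the cone argument of Stone (1977). Let $r_i$ be the distance from $Z_i$ to its nearest other point, and let

$$
Q_i=\sum_{j\ne i}e^{r_i^2-\|Z_i-Z_j\|^2}.
$$

A non-isolated $i$ has $\max_jw_{ij}\ge1/Q_i$, and hence $1/v_i\le Q_i^2$.

Fix $j$, and write $\rho_i=\|Z_i-Z_j\|$. Using a $1/4$-cover of the unit sphere, partition the directions from $Z_j$ into at most $9^d$ cones, within each of which all cosines are at least $3/4$. Sort the points of $\mathcal I\setminus\{j\}$ in each cone by $\rho_i$. The first has $e^{r_i^2-\rho_i^2}\le1$. Any later point $i$, with predecessor $i'$, has

$$
r_i^2\le\rho_i^2+\rho_{i'}^2-\tfrac32\rho_i\rho_{i'}\le\rho_i^2-\tfrac12\rho_{i'}^2 .
$$

By (A.3), $\sum_{i\in\mathcal I\setminus\{j\}}e^{r_i^2-\rho_i^2}\le9^d+L_1^d$. Summing over $j$ shows that all but $N/8$ indices in $\mathcal I$ have $Q_i\le8(9^d+L_1^d)$. The claim follows for a large enough absolute constant $L_*$. ∎

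**Completing the proof.** Part (a) is trivial if $K(\tau)=0$, so assume that Lemma 8 applies, and work on $\mathcal E$. Let $\bar U$ be the mean of all $N$ scores. An isolated index has $\|b_i\|\ge\|U_i-\bar U\|$, and at most $N/8$ scores lie within a small constant distance of $\bar U$. So if more than $N/4$ indices are isolated, then $B\ge c$.

Otherwise, at least $N/4$ indices are non-isolated, satisfy the inequality of Lemma 8, and have $\Delta_i$ at most four times its average. Lemma 7 then gives

$$
V\ge\frac{c}{\Gamma\,(nB^{1/\gamma_k-1}+\sqrt n)}.
$$

Since $\gamma_k>1/2$, either $B\ge n^{-\gamma_k}$ or $V\ge cn^{-\gamma_k}/\Gamma$. In all cases $B+V\ge cn^{-\gamma_k}/\Gamma$ on $\mathcal E$. Lemma 4 finishes the proof. ∎

### A.3 Proof of Theorem 2

For a score $u$, write $\sigma_a=\min(u_a,1-u_a)$.

#### A.3.1 Part (a)

We build an undirected graph on the cube and then realize a thinned version of it by an embedding.

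**Local edges.** We warp the coordinates near the boundary, a device used for density estimation by Marron and Ruppert (1994). Let $\nu=k+2$, and let $F$ be the Beta$(\nu,\nu)$ distribution function. Write $u_a=F(z_a)$ and $\zeta_a=\min(z_a,1-z_a)$. Then

$$
\sigma_a\asymp\zeta_a^\nu,\qquad F'(z_a)\asymp\zeta_a^{\nu-1},\qquad |F''(z_a)|\le C\zeta_a^{\nu-2}.
$$

For small $h>0$, join $u$ to every point of the box $N_0(u)=\{u':\|z'-z\|_\infty\le h\}$. This relation is symmetric. The box has volume $|N_0(u)|\asymp\prod_ah(\zeta_a+h)^{\nu-1}$, so changing variables to $z$ gives

$$
\int\frac{du}{|N_0(u)|}\le Ch^{-k}. \tag{A.4}
$$

Let $u+\mu$ be the center of the box. If $\zeta_a\ge h$, Taylor's theorem gives $|\mu_a|\le Ch^2\zeta_a^{\nu-2}$. Otherwise $|\mu_a|\le Ch^\nu$. In particular, $\|\mu\|^2\le Ch^4$. For $k=1$ we use no other edges.

**Counterweights for $k\ge2$.** For a large constant $L$, let

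$$
\mathcal H=\Big\{u:\ \sigma_a\prod_{a'\ne a}\sigma_{a'}^{1/\nu}\le Lh^\nu\ \text{ for some }a\Big\}.
$$

Since $\sigma^{-1/\nu}$ is integrable, $|\mathcal H|\le CLh^\nu$.

Fix $u\notin\mathcal H$. Then $\sigma_a>Lh^\nu$ for every $a$. For large $L$, it follows that $\zeta_a\ge h$ and that $|u_a'-u_a|\le\sigma_a/2$ throughout $N_0(u)$.

For each coordinate $a$ and a thickness $t\le\sigma_a/4$, define a box $N_a(u)$ by two conditions:

- $|u'_{a'}-u_{a'}|\le\sigma_{a'}/2$ for every $a'\ne a$;
- $u_a'\in[0,t]$ if $\mu_a\ge0$, and $u_a'\in[1-t,1]$ if $\mu_a<0$.

The vector $\int_{N_a(u)}(u'-u)\,du'$ is parallel to the $a$-th axis and points against $\mu_a$. Its length increases continuously from zero with $t$ and is at least $\frac t2\prod_{a'}\sigma_{a'}$. Moreover,

$$
\frac{2|N_0(u)|\,|\mu_a|}{\prod_{a'}\sigma_{a'}}\le\frac{Ch^\nu\zeta_a^{\nu-3}}{\prod_{a'\ne a}\zeta_{a'}}\le t^*:=L_2h^\nu\prod_{a'\ne a}\sigma_{a'}^{-1/\nu},
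$$

where $L_2$ does not depend on $L$. Take $L\ge4L_2$, so that $t^*\le\sigma_a/4$. There is then a unique $t\le t^*$ for which the vector has length $|N_0(u)|\,|\mu_a|$, and we use this thickness.

The boxes $N_0(u),\dots,N_k(u)$ are disjoint. Indeed, $|u_a'-u_a|\ge3\sigma_a/4$ on $N_a(u)$, whereas $|u'_a-u_a|\le\sigma_a/2$ on the other boxes. By the choice of thicknesses, their union has centroid exactly $u$.

Every $u'\in N_a(u)$ has $\sigma_a'\le t^*$ and $\sigma'_{a'}\le\frac32\sigma_{a'}$ for $a'\ne a$. Hence $N_a(u)\subset\mathcal H$. Add undirected edges between each $u\notin\mathcal H$ and its boxes $N_1(u),\dots,N_k(u)$. All the new endpoints lie in $\mathcal H$. So the full neighborhood of each $u\notin\mathcal H$ is exactly the union above, and it has centroid $u$.

**Realizing the graph.** Let $p_{\min}=\min p$. Retain each edge $\{u,u'\}$ independently with probability $p_{\min}^2/(p(u)p(u'))$. Using Lemma 6 with singleton groups, place retained pairs at distance $\tau$ and all other pairs slightly farther apart.

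The kernet weights are then proportional to the indicators $W_i$ of retained edges to the test point. The retention probability cancels the density. Thus in Lemma 5, $b$ is the centroid of the neighborhood minus $u$, and $v\le C/|N_0(u)|$. By (A.4),

$$
\mathbb E\ell(w)\le
\begin{cases}
C\big(h^4+1/(nh)\big),&k=1,\\
C\big(h^{k+2}+1/(nh^k)\big),&k\ge2.
\end{cases}
$$

Take $h=n^{-1/5}$ and $h=n^{-1/(2k+2)}$, respectively, and apply Lemma 4. ∎

#### A.3.2 Part (b)

We use maximum entropy weights with a prescribed mean (cf. Gupta et al., 2006). For $u\in(0,1)^k$, choose $\alpha(u)\in\mathbb R^k$ so that the density $f_u(u')\propto e^{\langle\alpha(u),u'\rangle}$ on the cube has mean $u$.

A nonincreasing exponential density on $[0,1]$ has hazard rate at least its value at zero. That value is therefore at most the reciprocal of its mean. Applying this to each coordinate, with a reflection where needed, gives $\sup f_u\le1/\prod_a\sigma_a$.

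Let $J=\lceil\log_2n\rceil$ and $d_0=\lceil256\log n\rceil$. Give each point two independent labels. The first is a level $l$, equal to each $l\in\{1,\dots,J\}$ with probability $2^{-l}$ and to $J+1$ otherwise. The second is a uniform vector $\xi\in\{\pm d_0^{-1/2}\}^{d_0}$.

For large $R$, put $R_l=R2^{-l}$. The embedding of a point has three parts:

1. the scalar $R_l$;
2. $J+2$ blocks of dimension $k$, containing $u/2$ in block $l$, $\alpha(u)$ in block $l+1$, and zeros elsewhere;
3. two blocks of dimension $d_0$, containing $\rho\xi$ in the block indexed by the parity of $l$ and zeros in the other, where $\rho^2=R_l^2+\log p(u)-\|u/2\|^2-\|\alpha(u)\|^2$.

The dimension is $\mathcal O(\log n)$. On the finite set of representatives, $\rho^2>0$ once $R$ is large.

Let the test point have score $u$ and level $l\le J$. A training point of level $l+1$ satisfies

$$
\|Z_0-Z_i\|^2=\tfrac32R_l^2+\log p(u)+\log p(U_i)-\langle\alpha(u),U_i\rangle .
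$$

By Hoeffding's inequality, $\langle\xi_0,\xi_i\rangle\le1/8$ for all $i\ge1$, except with probability at most $1/n$. On that event, consider a training point of level $l_i\ne l+1$, and put $x=2^{l-l_i}$. Then $x\le1/4$ or $x\ge1$, so as $R\to\infty$,

$$
\frac{\|Z_0-Z_i\|^2}{R_l^2}\ge\frac32+2\Big(x-\frac12\Big)^2-\frac x4-o(1)\ge\frac32+\frac1{16}-o(1).
$$

After multiplication by a common factor, the kernel values therefore converge to

$$
W_i=\mathbb 1\{l_i=l+1\}\,f_u(U_i)/p(U_i).
$$

These weights have $b=0$ and $v\le C2^l/\prod_a\sigma_a$. The test point has level $J+1$ with probability at most $1/n$. For large $R$, Lemma 5 gives

$$
\mathbb E\ell(w)\le\frac Cn+C\sum_{l=1}^J2^{-l}\int\min\Big\{1,\frac{2^l}{n\prod_a\sigma_a}\Big\}du\le\frac Cn+CJ\int\min\Big\{1,\frac1{n\prod_a\sigma_a}\Big\}du .
$$

The region where some $\sigma_a<1/n$ has volume $\mathcal O(1/n)$. The integral over its complement is $\mathcal O((\log n)^k/n)$. Lemma 4 finishes the proof. ∎

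### A.4 Proof of Theorem 3

#### A.4.1 Part (a)

Condition on $U_0=u\in[n^{-1/(k+2)},1]^k$, and let $E=\prod_a[0,4ku_a]$. By Markov's inequality, with probability at least $1/2$ the box $E$ contains at most $Cn\prod_au_a$ training scores. Work on this event.

If $\|\sum_iw_i(U_i-u)\|>\min_au_a$, then $\ell(w)\ge\min_au_a^2\ge1/(n\prod_au_a)$.

Otherwise, $\sum_iw_iU_{i,a}\le2u_a$ for every $a$. By Markov's inequality in each coordinate, at least half of the weight lies in $E$. The Cauchy-Schwarz inequality then gives $\sum_iw_i^2\ge c/(n\prod_au_a)$.

Integrating $c/(n\prod_au_a)$ over the stated range of $u$ gives $\mathbb E\ell(w)\ge c(\log n)^k/n$. Apply Lemma 4. ∎

#### A.4.2 A Partition of the Cube

Parts (b) and (c) use the same partition. Let $\psi(x)=1/(1+e^{-x})$, and let $r$ be a large integer that does not depend on $n$. For $j\in\mathbb Z^k$, define the cell

$$
I_j=\prod_{a=1}^k\big[\psi(j_a/r^2),\ \psi((j_a+1)/r^2)\big).
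$$

Let $\lambda_{j,a}$ be its side lengths, and let $M_j=\mathbb P(U\in I_j)$. The *partners* of $j$ are the $2k$ indices $j\pm re_a$, where $e_a$ is the $a$-th basis vector. For $u\in I_j$, and $j'$ equal to $j$ or one of its partners, define $m_{j'}(u)\in\mathbb R^k$ by

$$
[m_{j'}(u)]_a=\frac1{rM_j\lambda_{j,a}}\int_{I_{j'}}(u_a'-u_a)\,p(u')\,du' .
$$

Since $|(\log\psi')'|\le1$, the derivative $\psi'$ varies by a factor $e^{\mathcal O(1/r)}$ over the range spanned by a cell and its partners. These cells lie within distance $\mathcal O(1/r)$ of one another, and $\log p$ is uniformly continuous. So as $r\to\infty$, uniformly in $j$ and $u\in I_j$,

$$
\frac{M_{j'}}{M_j}=1+o(1),\qquad m_{j'}(u)=\frac{j'-j}{r}+o(1). \tag{A.5}
$$

Call a cell *kept* if $M_j\ge2\log n/n$. Call it *regular* if it and all its partners are kept. For fixed $r$, we have $M_j\asymp e^{-\|j\|_1/r^2}$. Kept cells therefore have $\|j\|_1\le C\log n$, and there are $\mathcal O((\log n)^k)$ of them.

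By (A.5), a cell that is not regular has $M_j\le4\log n/n$. There are $\mathcal O(t^{k-1})$ indices with $\|j\|_1=t$, so summing the geometric tail gives

$$
\sum_{j\text{ not regular}}M_j\le C(\log n)^k/n. \tag{A.6}
$$

#### A.4.3 Part (b)

**Placing the clusters.** Choose $\rho$ with $\max(\varepsilon,\tau/\sqrt2)<\rho<\tau$. Then choose $\eta>0$ with

$$
\eta\sqrt k<\min\{\varepsilon,\ \rho/2,\ \tau-\rho,\ \sqrt2\rho-\tau\}.
$$

Write each kept index as $j=rj^{(1)}+j^{(2)}$, with $j^{(1)}\in\mathbb Z^k$ and $j^{(2)}\in\{0,\dots,r-1\}^k$. Give it the *site* $s_j=\rho j^{(1)}+o_{j^{(2)}}\in\mathbb R^k$. Choose the offsets $o_{j^{(2)}}$ so that sites with different $j^{(2)}$ are more than $2\tau$ apart.

Partners then have sites $s_j\pm\rho e_a$. For $y\in[-\eta,\eta]^k$, the sites within distance $\tau$ of $s_j+y$ are exactly those of $j$ and its kept partners.

**Placing points within a cluster.** For $u$ in a regular cell $I_j$ and $y\in[-\eta,\eta]^k$, define

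$$
\Phi_u(y)=K(\|y\|)\,m_j(u)+\sum_{a=1}^k\sum_{\pm}K(\|y\mp\rho e_a\|)\,m_{j\pm re_a}(u).
$$

By (A.5), its $a$-th coordinate is $K(\|y-\rho e_a\|)-K(\|y+\rho e_a\|)+o(1)$. By strict monotonicity and compactness, for large $r$ this is positive on the face $y_a=\eta$ and negative on the face $y_a=-\eta$.

The Poincaré-Miranda theorem (see Kulpa, 1997) states that a continuous map from a $k$-dimensional cube to $\mathbb R^k$ with these signs has a zero. Let $y(u)$ be the lexicographically smallest zero, which is a Borel function of $u$. The equation $\Phi_u(y)=0$ says that $u$ is the mean score under weights determined by $y$. Hence $u\mapsto y(u)$ is injective on $I_j$.

In each regular cell, fix an *anchor set* of probability $2\log n/n$. The embedding is as follows.

- Scores in a regular cell $I_j$ but outside its anchor set go to $s_j+y(u)$.
- All other scores in a kept cell $I_j$ go to $s_j$.
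- All remaining scores go to one remote point, more than $2\tau$ from every site.

**Identifying the net.** A given site occurs fewer than twice in the training sample with probability $\mathcal O(\log n/n^2)$. So, except with probability $C/n$, every site is repeated. By injectivity, almost surely no other vector is repeated, apart from the remote point.

The sites are more than $\varepsilon$ apart, so the greedy scan accepts all of them. Every vector $s_j+y(u)$ is within $\varepsilon$ of $s_j$ and is nearer to it than to any other site. The clusters are therefore the kept cells, together with at most one remote cluster. This proves the claims about exemplars.

**Bounding the error.** Suppose that the test point lies in a regular cell $I_j$. On the event above, its unnormalized weights equal $W_i=K_\tau(\|Z_0-s_{j'}\|)$ when $U_i$ lies in a kept cell $I_{j'}$, and $W_i=0$ otherwise. We apply Lemma 5 to these i.i.d. variables. Since $W_i\le1$ and $\mathbb EW_1\ge K(\rho)M_j$, we have $v\le C/M_j$.

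Outside the anchor set, $b=0$ because $\Phi_u(y(u))=0$. On the anchor set, $\|b\|^2\le C\sum_a\lambda_{j,a}^2$. Together with (A.6), this gives

$$
\mathbb E\ell(w)\le\frac{C(\log n)^k}{n}+C\sum_{j\text{ regular}}\Big(\frac1n+\frac{\log n}{n}\sum_a\lambda_{j,a}^2\Big).
$$

The sum of $\lambda_{j,a}^2$ over $j_a$ is at most one, and the other coordinates of $j$ take $\mathcal O((\log n)^{k-1})$ values. The right side is therefore $\mathcal O((\log n)^k/n)$. Apply Lemma 4. ∎

#### A.4.4 Part (c)

**Groups.** Let $J=\lceil\log_2n\rceil$. Create a group $(j,l)$ for each kept cell $j$ and each $l\in\{1,\dots,J\}$. There are $\mathcal O((\log n)^{k+1})$ such groups.

Give every point an independent level $l\ge1$, taken with probability $2^{-l}$. Independently of its score and level, make it an *anchor* of any given group with probability $16\log n/n$, these events being mutually exclusive. The total probability of being an anchor is $\pi=\mathcal O((\log n)^{k+2}/n)$.

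An anchor belongs to the group it anchors. The other points are *ordinary*. An ordinary point joins the group given by its cell and level if that group exists, and otherwise forms a singleton group.

**Selecting groups.** Put $\kappa=K(\varepsilon)/K(\tau)$. Consider an ordinary point with score $u$ in a regular cell $I_j$ and level $l\le J$. Choose coefficients $\alpha_{j\pm re_a}=\frac12\pm y_a$ such that

$$
\kappa2^{-l}m_j(u)+\sum_{j'\text{ partner of }j}\alpha_{j'}m_{j'}(u)=0. \tag{A.7}
$$

By (A.5), this is a linear system of the form $(2I+o(1))y=o(1)$. For large $r$, it has a unique solution, and all the coefficients lie in $[1/4,3/4]$.

The point *selects* the group $(j',l')$ if $j'$ is a partner of $j$ and the $l'$-th binary digit of $\alpha_{j'}$ is one. Other points select nothing.

**Distances.** For small $\delta>0$, with $\varepsilon+\delta<\tau$, Lemma 6 realizes the following distances.

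| Pair of points | Distance |
|---|---|
| same group, both ordinary | $\varepsilon$ |
| same group, both anchors | $\varepsilon+\delta$ |
| same group, one of each | $\varepsilon-\delta$ ("near") or $\varepsilon+\delta$ ("far"), by a fair coin |
| an ordinary point and an anchor of a group it selects | $\tau$ |
| all other pairs | $\tau+\delta$ |

We also take $\delta$ small enough that $|K(\varepsilon\pm\delta)-K(\varepsilon)|\le K(\tau)/n$.

**Every net assigns ordinary points to anchors.** Let $\mathcal G$ be the following event. For every ordered pair $i,i'$ of distinct ordinary training points in the same group, some training anchor of that group is near $i$ and far from $i'$. A union bound gives

$$
\mathbb P(\mathcal G^c)\le n^2(1-4\log n/n)^{n-2}\le C/n^2 .
$$

On $\mathcal G$, take any $\varepsilon$-net. Every training point is assigned within its own group, since other groups are farther than $\varepsilon$. A group contains at most one ordinary exemplar, since exemplars must be more than $\varepsilon$ apart.

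Suppose that a group has an ordinary exemplar $i'$. Every training anchor of the group that is far from $i'$ must itself be an exemplar, since no other exemplar can cover it. By $\mathcal G$, every other ordinary training point of the group is at distance $\varepsilon-\delta$ from such an anchor, and so is not assigned to $i'$.

Hence, in every group, all but at most one of the ordinary training points are assigned to anchors.

**Bounding the error.** By (A.6) and the bound on $\pi$, except with probability $\mathcal O((\log n)^{k+2}/n)$ the test point is ordinary, lies in a regular cell $I_j$, and has level at most $J$. Condition on such a test point. Define

$$
W_i=\begin{cases}
1,&i\text{ is an ordinary member of a group the test point selects},\\
\kappa,&i\text{ is an ordinary member of the test point's own group},\\
0,&\text{otherwise}.
\end{cases}
$$

These weights are i.i.d., with $\mathbb EW_1\ge cM_j$ and $v\le C/M_j$. Given $U_i$, the mean of $W_i/(1-\pi)$ is $\kappa2^{-l}$ on $I_j$. On a partner cell $I_{j'}$, it is $\alpha_{j'}$ truncated to $J$ binary digits. So (A.7) gives $\|b\|\le C/n$.

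Let $W_i'=K_\tau(\|Z_0-q_i\|)/K(\tau)$ be the actual weights, for the net and tie-breaking that maximize $\ell$. Both $W_i$ and $W_i'$ are bounded. Both vanish outside the test point's own group and its $\mathcal O(\log n)$ selected groups. On $\mathcal G$, they differ by at most $1/n$, except at the anchors of these groups and at one ordinary point per group.

Each group has $16\log n$ training anchors in expectation. Including the contribution $Cn\,\mathbb P(\mathcal G^c)$, we obtain $\mathbb E\sum_i|W_i'-W_i|\le C(\log n)^2$.

Lemma 5 now bounds the conditional mean of $\ell$, for the worst net, by $C(\log n)^2/(nM_j)$. Multiply by $M_j$ and sum over the $\mathcal O((\log n)^k)$ regular cells. This gives $\mathbb E\ell(w)\le C(\log n)^{k+2}/n$ for every net rule, and Lemma 4 finishes the proof. ∎
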